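# A Polynomial-Time Lipschitz Indexation for Linear Inequality Systems with Convex Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns linear inequality systems whose coefficients range over a nonempty closed convex subset of the Euclidean space of dimension $m\ge2$. We construct one indexation of all such sets for which the Chebyshev distance lies between the Hausdorff distance and $m^C$ times that distance, where $C$ is a large absolute constant. Given an oracle for the distance to the set, a deterministic algorithm evaluates the indexation in time polynomial in $m$, the size of the data and the number of required digits. The main tool is a selector of compact convex sets with a polynomial Lipschitz constant and polynomial running time. The classical Lipschitz selector, the Steiner point, needs exponentially many deterministic oracle calls. The construction also preserves semialgebraic dependence on parameters.

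## 1 Introduction

A nonempty closed set $U\subset\mathbb R^m$, with $m=n+1\ge 2$, describes the *uncertain linear inequality system*

$$\{a^\top x\le b,\ (a,b)\in U\} \tag{1}$$

in the variable $x\in\mathbb R^n$. The feasible set does not change when $U$ is replaced by its closed convex hull. We therefore take as *parameter space* the family $CC(\mathbb R^m)$ of nonempty closed convex sets, with the extended Hausdorff distance $d_H$ induced by the Euclidean norm.

Most of the stability theory of such systems is written for a fixed index set and the Chebyshev (supremum) distance $d_\infty$; see [8]. Cánovas, Henrion, López and Parra [5] link the two settings through an *indexation*, which assigns to each $U$ a function $\mathscr I_U:\mathbb R^m\to\mathbb R^m$ with range $U$. Their first candidate is the metric projection onto $U$. It is easy to compute, but [5, Example 3.1] shows that it is not calm with respect to $U$, even among compact convex sets. Their other two strategies preserve distances, but only for a prescribed pair of sets or from a prescribed nominal set. Paper [4] continues this approach.

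Our goal is to repair the projection strategy without losing its tractability. We look for a single indexation such that

$$d_H(U,U')\le d_\infty(\mathscr I_U,\mathscr I_{U'})\le m^C d_H(U,U')\quad\text{for all }U,U'\in CC(\mathbb R^m), \tag{2}$$

and such that $\mathscr I_U(t)$ can be computed in polynomial time. Convexity cannot be dropped: a continuous choice of a point from $\{\pm(\cos\theta,\sin\theta)\}$ would change sign after a half-turn.

The problem reduces to finding a suitable *selector*, that is, a rule choosing a point $s(K)\in K$ in each compact convex set $K$. The rule must depend on the set alone. This excludes, for instance, the analytic centre of a polytope, which reacts to repeated constraints.

If computation is ignored, the answer is classical. The Steiner point is a Lipschitz selector whose constant has the optimal order $\sqrt m$ (see [13]), and it yields Lipschitz parametrizations [11], [3, Chap. 9]. Shvartsman [17] obtains Lipschitz selectors from barycentres; see [7] for their role in selection theory. These constructions require high-dimensional integrals. Paper [1] approximates the Steiner point by random sampling, at a cost polynomial in the reciprocal of the error. Deterministic approximation needs exponentially many oracle calls (Example 3.1), and barycentres of polytopes are #P-hard to compute [14]. To our knowledge, no selector with a polynomial Lipschitz constant was known to be computable in deterministic polynomial time.

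The contributions are arranged as follows. Section 3 recalls how selectors produce indexations. Section 4 builds stable substitutes for the John ellipsoid and the barycentre. Section 5 uses them to cut a convex set down to a point, and proves that the resulting selector has Lipschitz constant $m^C$ (Theorem 5.2). Section 6 shows that it is computable in deterministic polynomial time from a distance oracle (Theorem 6.1). Section 7 derives (2), together with computable Lipschitz solution rules for convex problems. The exponent $C$ given by the proof is large, and we have not tried to optimize it.

## 2 Preliminaries

We write $B$ for the closed Euclidean unit ball and $e_1,\dots,e_m$ for the canonical basis. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The space of symmetric matrices is $\mathbb S^m$. The *Cholesky factor* of $M\succ0$ is the upper triangular matrix $T$ with positive diagonal and $M=T^\top T$.

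The letter $P$ stands for a power $m^C$ with an absolute exponent, which may change from one occurrence to the next.

### 2.1 Convex Sets

Let $\mathscr K$ be the family of nonempty compact convex subsets of $\mathbb R^m$. For $K\in\mathscr K$, let $h_K$ be its support function and put

$$\Delta K:=K-K,\qquad \ell(K):=\max_i h_{\Delta K}(e_i).$$

Thus $\ell(K)$ is the longest side of the smallest coordinate box containing $K$, and $\Delta K\subset\sqrt m\,\ell(K)B$. The centre of that box is denoted by $\operatorname{mid}K$.

We use two standard facts (see [16]). In $\mathscr K$, the inclusion $K+Z\subset K'+Z$ implies $K\subset K'$. Moreover, the barycentre $g$ of $K$, taken in its affine hull, satisfies

$$g+\tfrac1{m+1}\Delta K\subset K. \tag{3}$$

### 2.2 Calmness and Lipschitz Constants

A map $f$ from $\mathscr K$ to a metric space is *calm at $K$ with constant $\kappa$* if $d(f(K'),f(K))\le\kappa\, d_H(K',K)$ for all $K'$ near $K$.

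**Lemma 2.1** *If $f$ is calm with the same constant $\kappa$ at every $K\in\mathscr K$, then it is $\kappa$-Lipschitz.*

*Proof* The sets $K_\lambda=(1-\lambda)K+\lambda K'$ satisfy $d_H(K_\lambda,K_\mu)=|\lambda-\mu|\,d_H(K,K')$. The values $\lambda\in[0,1]$ with $d(f(K_\lambda),f(K))\le\kappa\lambda\, d_H(K,K')$ form a closed set containing $0$. By calmness, its maximum cannot be smaller than $1$. □

### 2.3 Oracles

An *oracle* for a function returns its value at a rational point to any requested accuracy. Algorithms are deterministic, and running times count bit operations and oracle calls, as in [9]. A *distance oracle* for $U$ is an oracle for $d(\cdot,U)$. For polyhedra given by rational inequalities or generators, it can itself be implemented in polynomial time.

We need the following case of [9, Theorem 4.3.13].

**Lemma 2.2** *Let $f:\mathbb R^k\to\mathbb R$ be convex, $\Lambda$-Lipschitz and given by an oracle. Consider a ball centred at $0$ with radius in $[1,\Lambda]$. In time polynomial in $k$, $\log\Lambda$ and $\log(1/\eta)$, one can find a point within $\eta$ of the ball whose value is within $\eta$ of the minimum of $f$ on the ball.*

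Let $K\in\mathscr K$ with $K\subset\Lambda B$. A *residual* for $K$ is a convex $\Lambda$-Lipschitz function $f$ that vanishes on $K$ and satisfies the error bound $d(\cdot,K)\le\Lambda f$. Then

$$h_K(v)=\max_{x\in\Lambda B}\{v^\top x-\Lambda\|v\|f(x)\},\qquad d(x,K)=\max_{v\in B}\{v^\top x-h_K(v)\}. \tag{4}$$

By Lemma 2.2, an oracle for a residual, for $h_K$ or for $d(\cdot,K)$ therefore gives both $h_K$ and $d(\cdot,K)$ in polynomial time. Only $\log\Lambda$ enters the running time.

## 3 Selectors and Indexations

### 3.1 Localization by Balls

Following [11] and [3, Chap. 9], for $t\in\mathbb R^m$ and $U\in CC(\mathbb R^m)$ we set

$$K(t,U):=U\cap\big(t+2d(t,U)B\big).$$

This set equals $\{t\}$ when $t\in U$. Hence any selector $s$ defines an indexation by

$$\mathscr I_U(t):=s(K(t,U)). \tag{5}$$

The next lemma is essentially known. Its proof, like several later ones, moves a point towards a Slater point as in [15].

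**Lemma 3.1** *(i) If $y\in U$, then $d(y,K(t,U))\le3\,[\|y-t\|-2d(t,U)]_+$.*

*(ii) If $K(t,U)\subset U'+\varepsilon B$ and $K(t,U')\subset U+\varepsilon B$, then $d_H(K(t,U),K(t,U'))\le10\varepsilon$.*

*Proof* (i) Assume $t=0$. Let $p$ be the projection of $0$ onto $U$, let $\delta=\|p\|$, and suppose $\|y\|>2\delta$. For $\lambda=(\|y\|-2\delta)/(\|y\|-\delta)$, the point $y+\lambda(p-y)$ lies in $K(0,U)$. Its distance to $y$ is at most $\lambda(\|y\|+\delta)\le3(\|y\|-2\delta)$.

(ii) The hypothesis gives $|d(t,U)-d(t,U')|\le\varepsilon$. So each point of $K(t,U)$ is within $\varepsilon$ of some $y\in U'$ with $\|y-t\|\le2d(t,U')+3\varepsilon$. Apply (i), and then interchange $U$ and $U'$. □

### 3.2 The Steiner Strategy

The Steiner point is $\operatorname{st}(K)=m\int h_K(u)\,u\,du$, where the integral is taken with respect to the uniform probability on the unit sphere. The argument used by Elekes [6] for the volume shows that it does not serve our purpose.

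*Example 3.1* Suppose that a deterministic algorithm approximates $\operatorname{st}(K)$ within $1/4$ for all $K\subset B$. Let it query the distance oracle at $x_1,\dots,x_k$ when $K=B$, and let $p_i$ be the projection of $x_i$ onto $B$. Put

$$B_\pm=\tfrac12(\pm e_1+B),\qquad K_\pm=\operatorname{conv}\big(B_\pm\cup\{p_1,\dots,p_k\}\big).$$

Both $K_+$ and $K_-$ are consistent with the answers given for $B$, so $\|\operatorname{st}(K_+)-\operatorname{st}(K_-)\|\le1/2$.

On the unit sphere, $h_{K_\pm}$ and $h_{B_\pm}$ differ by at most $1$. They coincide outside the $k+2$ caps $\{p^\top u>1/4\}$, with $p\in\{p_1,\dots,p_k,\pm e_1\}$. Each cap has measure at most $e^{-m/32}$. Hence $\|\operatorname{st}(K_\pm)\mp e_1/2\|\le m(k+2)e^{-m/32}$, which forces $k+2\ge e^{m/32}/(4m)$.

## 4 Stable Roundings and Centres

The optimal value of a convex program is often Lipschitz in the data when its solution is not. The solution is the gradient of the value with respect to a linear perturbation of the objective. In this section we replace that gradient by a difference quotient with a fixed step.

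### 4.1 A Stable Determinant Maximizer

Let $N$ be a norm on $\mathbb S^m$, and let $M_*$ be the unique minimizer of $N(M)-\log\det M$ over $M\succ0$. This is the extremal problem of Lewis [10], restricted to symmetric matrices. The optimality condition $M_*^{-1}\in\partial N(M_*)$ reads

$$N(M_*)=m,\qquad \langle M_*^{-1},H\rangle\le N(H)\ \text{ for all }H\in\mathbb S^m. \tag{6}$$

Let $T_*$ be the Cholesky factor of $M_*$, and define

$$\mathcal B_N:=\{M\in\mathbb S^m:\|T_*^{-\top}MT_*^{-1}-I\|_F\le\tfrac12\},$$

$$\phi(Y):=\inf\{N(M)+\langle Y,M\rangle: M\succ0,\ \det M=1\}.$$

Let $(H_j)$ be the standard orthonormal basis of $\mathbb S^m$ and let $\delta=1/(400m^3)$. For $M\in\mathcal B_N$ with Cholesky factor $T$, put

$$Y_j=T^{-1}H_jT^{-\top},\qquad Z_j=T^\top H_jT,\qquad \Phi_N(M):=\frac m\delta\sum_j\Big(\frac{\phi(\delta Y_j)}{\phi(0)}-1\Big)Z_j .$$

The differences are thus taken in a frame adapted to $M$ itself.

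**Lemma 4.1** *The map $\Phi_N$ has a unique fixed point $M(N)$ in $\mathcal B_N$, and $\frac12M_*\preceq M(N)\preceq2M_*$. If $\alpha>0$ is small enough and $N'$ is a norm with $|N'-N|\le\alpha N$, then the Cholesky factors $T,T'$ of $M(N),M(N')$ satisfy $\|T'T^{-1}-I\|\le P\alpha$.*

*Proof* The substitution $M=T_*^\top XT_*$ multiplies Cholesky factors on the right by $T_*$ and commutes with the construction. So we may assume $M_*=I$. Then $N\ge\operatorname{tr}$ by (6), and $\phi(0)=m$.

Let $\|Y\|_F\le1/2$. For $X\succeq0$ we have

$$|\langle Y,X\rangle|\le\|Y\|_F\,N(X), \tag{7}$$

and hence $|\phi(Y)/m-1|\le\|Y\|_F$. Let $X_Y$ minimize $N+\langle Y,\cdot\rangle-\log\det$, and put $\rho=\|X_Y-I\|_F$. We have $X_Y^{-1}-Y\in\partial N(X_Y)$ and $I\in\partial N(I)$. Monotonicity of $\partial N$ gives

$$\frac{\rho^2}{1+\rho}\le\langle I-X_Y^{-1},X_Y-I\rangle\le\rho\|Y\|_F ,$$

so $\rho\le2\|Y\|_F$. By homogeneity, the infimum defining $\phi(Y)$ is attained at $(\phi(Y)/m)X_Y$. This matrix is a supergradient of the concave function $\phi$ at $Y$. Its distance to $I$ is at most $(3+\sqrt m)\|Y\|_F\le3m\|Y\|_F$. Consequently, on the ball $\|Y\|_F\le2\delta$, the function

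$$q(Y):=\phi(Y)-m-\operatorname{tr}Y$$

is $6m\delta$-Lipschitz and satisfies $|q|\le12m\delta^2$. Since $\sum_j(\operatorname{tr}Y_j)Z_j=I$, we have

$$\Phi_N(M)=I+\frac1\delta\sum_jq(\delta Y_j)Z_j . \tag{8}$$

On $\mathcal B_N$ we have $\|T\|^2\le2$ and $\|T^{-1}\|^2\le2$. Thus $\|Y_j\|_F\le2$ and $\|Z_j\|_F\le2$. Along a smooth path in $\mathcal B_N$, the matrix $V=\dot TT^{-1}$ is upper triangular and $\dot M=T^\top(V^\top+V)T$. Therefore

$$\|V\|_F\le\|V+V^\top\|_F\le2\|\dot M\|_F. \tag{9}$$

Moreover, $\dot Y_j=-T^{-1}(VH_j+H_jV^\top)T^{-\top}$ and $\dot Z_j=T^\top(V^\top H_j+H_jV)T$. So $Y_j$ and $Z_j$ are $8$-Lipschitz functions of $M$.

The sum in (8) has at most $m^2$ terms. It follows that $\|\Phi_N(M)-I\|_F\le24m^3\delta<1/10$, and that $\Phi_N$ has Lipschitz constant at most $192m^3\delta<1/2$. The contraction principle proves the first assertion.

Now let $|N'-N|\le\alpha N$, and mark the objects associated with $N'$ by primes. By (7), $|\phi'(Y)-\phi(Y)|\le2\alpha\phi(Y)$ whenever $\|Y\|_F\le1/2$. Hence the formula for $\Phi_{N'}$ makes sense on $\mathcal B_N$, and there $\|\Phi_{N'}-\Phi_N\|_F\le P\alpha$. Also, since $N'(M_*')=m$,

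$$\operatorname{tr}M_*'-\log\det M_*'\le N(M_*')-\log\det M_*'\le(1+\alpha)m+\frac{\alpha m}{1-\alpha}.$$

This forces $M_*'\to I$ as $\alpha\to0$. The bound $1/10$, applied to $N'$, then shows that $M(N')\in\mathcal B_N$ for small $\alpha$. Therefore

$$\|M(N')-M(N)\|_F\le P\alpha+\tfrac12\|M(N')-M(N)\|_F,$$

and (9) completes the proof. □

### 4.2 Rounding by Square Roots

Let $D\in\mathscr K$ be symmetric about $0$ with nonempty interior, and let $S$ be an invertible matrix. We denote by $T(D,S)$ the Cholesky factor of $M(N)$ for the norm

$$N(M)=\sum_ih_D(MS^{-1}e_i).$$

Replacing $S$ by $T(D,S)$ takes the square root of the eccentricity of $SD$, up to a factor $2m$. The sensitivity of this operation does not depend on the eccentricity.

**Lemma 4.2** *Let $T=T(D,S)$.*

*(i) For all $x\in D$ and $v\in\mathbb R^m$,*

$$\|Tx\|^2\le2m\|Sx\|,\qquad\|T^{-\top}v\|^2\le2m\,h_D(v)\|S^{-\top}v\|.$$

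*In particular, $\rho_1B\subset SD\subset\rho_2B$ implies $\sqrt{\rho_1/(2m)}\,B\subset TD\subset\sqrt{2m\rho_2}\,B$.*

*(ii) If $\alpha$ is small enough, $|h_{D'}-h_D|\le\alpha h_D$ and $\|S'S^{-1}-I\|\le\alpha$, then $\|T(D',S')\,T^{-1}-I\|\le P\alpha$.*

*Proof* (i) By (6),

$$x^\top M_*x=\sum_i(Sx)_i\,x^\top M_*S^{-1}e_i\le m\|Sx\|,$$

$$v^\top M_*^{-1}v\le N(vv^\top)=h_D(v)\sum_i|(S^{-\top}v)_i|\le m\,h_D(v)\|S^{-\top}v\|.$$

Passing from $M_*$ to $M(N)$ costs a factor $2$. For the last claim, note that $\rho_1B\subset SD$ means that $\rho_1\|S^{-\top}v\|\le h_D(v)$ for all $v$.

(ii) The matrix $W=S(S')^{-1}-I$ has norm at most $2\alpha$, and $(S')^{-1}e_i=S^{-1}e_i+\sum_lW_{li}S^{-1}e_l$. Hence $|N'-N|\le P\alpha N$, and Lemma 4.1 applies. □

### 4.3 A Centre for Rounded Sets

Let $L\in\mathscr K$ satisfy $B\subset\Delta L\subset\beta B$, and put $\omega=1/(4m)$. Define

$$L^-:=\{x:x\pm\omega e_i\in L\text{ for all }i\},\qquad f_L(x):=\tfrac12d(x,L^-)^2,$$

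$$z(L):=\operatorname{mid}L-\frac m\omega\sum_i\Big(f_L\big(\operatorname{mid}L+\tfrac\omega me_i\big)-f_L(\operatorname{mid}L)\Big)e_i .$$

The map $z$ commutes with translations.

**Lemma 4.3** *We have $z(L)+\frac1{8m^2}B\subset L$ and*

$$d(x,L^-)\le\frac\beta\omega\max_{i,\pm}d(x\pm\omega e_i,L)\quad\text{for all }x. \tag{10}$$

*If also $B\subset\Delta L'\subset\beta B$, then $\|z(L')-z(L)\|\le P\beta^2d_H(L',L)$.*

*Proof* By (3), the barycentre $g$ of $L$ satisfies $g+2\omega B\subset L$. Let $\varepsilon$ be the maximum in (10) and let $\lambda=\varepsilon/(\omega+\varepsilon)$. Then

$$(1-\lambda)x+\lambda g\pm\omega e_i\in(1-\lambda)L+\lambda(g+2\omega B)\subset L.$$

Since $x\in L+\varepsilon B$, we get $d(x,L^-)\le\lambda\|x-g\|\le\lambda(\beta+\varepsilon)\le\beta\varepsilon/\omega$. This is (10).

Let $y$ be the projection of $\operatorname{mid}L$ onto $L^-$. The gradient of $f_L$ is $1$-Lipschitz and equals $\operatorname{mid}L-y$ at $\operatorname{mid}L$. Hence $\|z(L)-y\|\le\omega/(2\sqrt m)$. The first assertion follows because $y+(\omega/\sqrt m)B\subset L$.

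Finally, put $\varepsilon=d_H(L',L)$. By (10), $d_H((L')^-,L^-)\le\beta\varepsilon/\omega$. Also $\|\operatorname{mid}L'-\operatorname{mid}L\|\le\sqrt m\,\varepsilon$. Each distance occurring in the definitions of $z(L)$ and $z(L')$ is at most $\sqrt m\,\beta$, and corresponding distances differ by at most $P\beta\varepsilon$. This gives the last assertion. □

## 5 Calmness via a Cutting Strategy

We shall intersect $K$ with a small flat ellipsoid, which lowers its dimension. After at most $m$ cuts only one point remains. Iterating a construction based on centres is in the spirit of [17].

The difficulty is that one cut may multiply Hausdorff distances by a power of $m$, which suggests an exponential loss after $m$ cuts. We show that the large part of the error consists of a translation and of displacements along the long directions of the set. Neither is amplified by the next cut.

The construction depends on an integer $R\ge8m$, to be fixed in Theorem 5.1. Until then, no factor $P$ depends on $R$.

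### 5.1 The Cut

Let $K\in\mathscr K$ have more than one point, and put $\ell=\ell(K)$ and $r=R^{-8}\ell$.

*The shape.* Define

$$D_0=\Delta K+\frac{\ell}{8m^3}B,\qquad S=T(D_0,I/\ell),\qquad A=(\ell^2S^\top S)^{-1},\qquad\Psi=(I-2mA)_+ .$$

Here $(\cdot)_+$ replaces the negative eigenvalues by zero, so $0\preceq\Psi\preceq I$.

The set $D_0$ contains a vector of length at least $\ell$. By Lemma 4.2(i), $A$ therefore has an eigenvalue at least $1/(2m)$, and $\Psi$ is singular. The same lemma gives $v^\top Av\le2m\|v\|h_{D_0}(v)/\ell$. Hence $\|A\|\le P$. Moreover, $I\preceq\Psi+2mA$ yields

$$\|v\|\le\|\Psi v\|+\frac{4m^2}\ell h_{\Delta K}(v)+\frac{\|v\|}{2m}.$$

In terms of sets, this implies

$$B\subset\frac{8m^2}{\ell}\Delta K+\Big(1+\frac1m\Big)\Psi B. \tag{11}$$

*The centre.* Let $\widetilde K=K+rB$ and $D=\Delta\widetilde K=\Delta K+2rB$. Define

$$S_0=I/\ell,\qquad S_j=T(D,S_{j-1})\ \ (j=1,2,3),\qquad T=2mR\,S_3 .$$

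We have $\frac{R^{-8}}{2m}B\subset S_0D\subset2mB$. Three applications of Lemma 4.2(i) give

$$B\subset TD\subset\beta B,\qquad\beta=4m^2R. \tag{12}$$

We may thus define

$$c=T^{-1}z(T\widetilde K),\qquad E=c+4r\Psi B,\qquad\mathscr C(K):=K\cap E .$$

For a singleton we set $\mathscr C(K):=K$. The map $\mathscr C$ commutes with translations.

**Lemma 5.1** *Let $K$ have more than one point, and let $K_1=\mathscr C(K)$. Then $K_1\ne\emptyset$, $\dim K_1<\dim K$ and $\ell(K_1)\le8r$. Moreover, for all $\theta,\varepsilon,\zeta\ge0$,*

$$\begin{aligned}&(K+\theta\Delta K+\varepsilon B)\cap(E+\theta\Delta E+\zeta B)\\ &\qquad\subset K_1+PR\Big(\theta+\frac{\varepsilon+\zeta}r\Big)\Delta K_1+\Big(\big(1+\tfrac1m\big)\varepsilon+3\zeta\Big)B.\end{aligned} \tag{13}$$

*Proof* Let $\lambda=1/(64m^4R)$. Lemma 4.3 and (12) give $c+2\lambda\Delta K\subset K+rB$. By (11), $rB\subset\lambda\Delta K+2r\Psi B$. Cancelling $\lambda\Delta K$, we obtain

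$$c+\lambda\Delta K\subset K+2r\Psi B .$$

In particular, there is $y_0\in K\cap(c+2r\Psi B)$. Let $g$ be the barycentre of $K$, and write $c+\lambda(y_0-g)=y+u$ with $y\in K$ and $u\in2r\Psi B$. The point

$$p:=\frac{y+\lambda g}{1+\lambda}=c+\frac{\lambda(y_0-c)-u}{1+\lambda}$$

lies in $c+2r\Psi B$. By (3) and the identity $\Delta E=8r\Psi B$,

$$p+\gamma\Delta K\subset K\quad\text{and}\quad p+\gamma\Delta E\subset E,\qquad\text{where }\gamma=\frac\lambda{2m}. \tag{14}$$

So $p\in K_1$, and clearly $\ell(K_1)\le8r$. Take $v\ne0$ with $\Psi v=0$. The function $v^\top x$ is constant on $E$, while (11) shows that it is not constant on $K$. Hence $\dim K_1<\dim K$.

Let $x$ belong to the left-hand side of (13). Choose $x_1\in E+\theta\Delta E$ with $\|x-x_1\|\le\zeta$. Then $x_1\in K+\theta\Delta K+(\varepsilon+\zeta)B$. Put $\theta_1=\theta+(\varepsilon+\zeta)/r$. Since $8m^2/\ell\le1/r$, (11) allows us to write $x_1=x_2+w$ with

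$$x_2\in K+\theta_1\Delta K,\qquad w\in\big(1+\tfrac1m\big)(\varepsilon+\zeta)\Psi B .$$

Then also $x_2\in E+\theta_1\Delta E$. By (14),

$$x_2-p\in(1+\theta_1/\gamma)\big((K-p)\cap(E-p)\big),$$

so $x_2\in K_1+(\theta_1/\gamma)\Delta K_1$. Finally, $\|x-x_2\|\le\zeta+\|w\|\le(1+\frac1m)\varepsilon+3\zeta$. □

### 5.2 Propagation of Perturbations

We measure perturbations of $K$ with the set

$$Z_K:=B+\frac{R^6}{\ell(K)}\Delta K,$$

where $Z_K:=B$ for a singleton. We call $K$ and $K'$ *$\varepsilon$-close* if

$$K'\subset K+\varepsilon Z_K\quad\text{and}\quad K\subset K'+\varepsilon Z_{K'} .$$

This holds whenever $d_H(K,K')\le\varepsilon$, and it implies $d_H(K,K')\le(1+\sqrt m\,R^6)\varepsilon$.

**Theorem 5.1** *There is an absolute integer $C_0$ such that the choice $R=m^{C_0}$ has the following property. Let $K\in\mathscr K$, and let $\varepsilon>0$ be small enough, depending on $K$. If $K$ and $K'$ are $\varepsilon$-close, then there is $\tau\in\mathbb R^m$ with $\|\tau\|\le PR^{11}\varepsilon$ such that $\mathscr C(K)$ and $\mathscr C(K')-\tau$ are $(1+\frac2m)\varepsilon$-close.*

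*Proof* If $K$ is a singleton, then $\mathscr C(K')\subset K+\varepsilon B$, and we take $\tau=0$.

Otherwise, for small $\varepsilon$ the set $K'$ is not a singleton and $Z_{K'}\subset2Z_K$. We mark the objects associated with $K'$ by primes. Then

$$|h_{K'}-h_K|\le2\varepsilon h_{Z_K},\qquad|\ell'-\ell|\le8R^6\varepsilon. \tag{15}$$

*Step 1: the shape.* Since $Z_K\subset(R^6/\ell)D_0$, (15) gives $|h_{D_0'}-h_{D_0}|\le12R^6(\varepsilon/\ell)h_{D_0}$. By Lemma 4.2(ii) and $\|A\|\le P$, we have $\|A'-A\|\le PR^6\varepsilon/\ell$. The map $(\cdot)_+$ is nonexpansive in the Frobenius norm. Recalling that $r=R^{-8}\ell$, we obtain

$$\|4r'\Psi'-4r\Psi\|\le\zeta:=PR^{-2}\varepsilon. \tag{16}$$

*Step 2: the centre.* Since $Z_K\subset r^{-1}D$, (15) gives $|h_{\widetilde K'}-h_{\widetilde K}|\le3(\varepsilon/r)h_D$. Hence $|h_{D'}-h_D|\le6(\varepsilon/r)h_D$. Three applications of Lemma 4.2(ii) yield

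$$\|T'T^{-1}-I\|\le P\varepsilon/r .$$

After a common translation we may assume $0\in K$, so that $T\widetilde K\subset\beta B$. By (12), $d_H(T'\widetilde K',T\widetilde K)\le PR\varepsilon/r$. Lemma 4.3 now gives

$$\|T(c'-c)\|=\big\|T(T')^{-1}z(T'\widetilde K')-z(T\widetilde K)\big\|\le PR^3\varepsilon/r .$$

By (12) and (11), $T^{-1}B\subset D\subset3\Delta K+\Delta E$. So we can write

$$c'-c=\tau+w,\qquad\tau\in\theta\Delta K,\qquad w\in\theta\Delta E,\qquad\theta:=PR^3\varepsilon/r. \tag{17}$$

In particular, $\|\tau\|\le\theta\sqrt m\,\ell\le PR^{11}\varepsilon$.

*Step 3: the intersection.* Both $R^6\varepsilon/\ell$ and $R^6\varepsilon/\ell'$ are at most $\theta$. From $\varepsilon$-closeness, (16) and (17), we get

$$K'-\tau\subset K+2\theta\Delta K+\varepsilon B,\qquad E'-\tau\subset E+\theta\Delta E+\zeta B .$$

As $\varepsilon\to0$, the quantities $\theta\, d_H(\Delta K,\Delta K')$ and $\theta\, d_H(\Delta E,\Delta E')$ are $O(\varepsilon^2)$, so they are eventually smaller than $\zeta$. Hence we also have

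$$K+\tau\subset K'+2\theta\Delta K'+(\varepsilon+\zeta)B,\qquad E+\tau\subset E'+\theta\Delta E'+2\zeta B .$$

Write $K_1=\mathscr C(K)$, $K_1'=\mathscr C(K')$ and $\varepsilon_1=(1+\frac1m)\varepsilon+8\zeta$. Applying (13) to $K$ and to $K'$ gives

$$K_1'-\tau\subset K_1+\frac{PR^4\varepsilon}{r}\Delta K_1+\varepsilon_1B,\qquad K_1+\tau\subset K_1'+\frac{PR^4\varepsilon}{r'}\Delta K_1'+\varepsilon_1B. \tag{18}$$

The factors $P$ in (16) and (18) do not depend on $R$. Choose $R=m^{C_0}\ge8m$ with $R^2\ge8mP$ for each of them. Then $\varepsilon_1\le(1+\frac2m)\varepsilon$. If $K_1$ is not a singleton, then $\ell(K_1)\le8r$ gives $PR^4/r\le R^6/\ell(K_1)$. If it is a singleton, then $\Delta K_1=\{0\}$. The same applies to $K_1'$. So (18) is the required closeness. □

From now on $R=m^{C_0}$. By Lemma 5.1, the $m$-fold iterate $\mathscr C^m(K)$ is a singleton contained in $K$. We define $s(K)$ to be its only element.

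**Theorem 5.2** *There is an absolute constant $C$ such that $\mathscr C$ is $m^C$-Lipschitz on $\mathscr K$ and*

$$s(K)\in K,\qquad\|s(K)-s(K')\|\le m^Cd_H(K,K')\quad\text{for all }K,K'\in\mathscr K.$$

*Proof* Fix $K$, and let $\varepsilon=d_H(K,K')$ be small. We apply Theorem 5.1 successively at $K,\mathscr C(K),\dots,\mathscr C^{m-1}(K)$. Recall that $\mathscr C$ commutes with translations and that $(1+2/m)^m<8$. For each $k\le m$ we obtain $\tau_k$, with $\|\tau_k\|\le8mPR^{11}\varepsilon$, such that $\mathscr C^k(K)$ and $\mathscr C^k(K')-\tau_k$ are $8\varepsilon$-close.

Hence $\mathscr C^k$ is calm at $K$ with constant $8mPR^{11}+8(1+\sqrt m\,R^6)$. This is at most $m^C$ and does not depend on $K$. Apply Lemma 2.1 with $k=1$ and $k=m$. □

## 6 Computation in Polynomial Time

**Lemma 6.1** *Let $K\in\mathscr K$ be given by a distance oracle, with $K\subset\Lambda B$ and $\ell(K)\ge1/\Lambda$. Then $c$ and $4r\Psi$ can be computed within $\xi$ in time polynomial in $m$, $\log\Lambda$ and $\log(1/\xi)$.*

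*Proof* First consider a norm $N$ on $\mathbb S^m$, given by an oracle, with $\Lambda_1^{-1}\|\cdot\|_F\le N\le\Lambda_1\|\cdot\|_F$. By (6), the eigenvalues of $M_*$ lie in $[1/\Lambda_1,m\Lambda_1]$. In the formula $-\log\det M=-\sum_i\log\lambda_i(M)$, continue $-\log$ by its tangent line below $1/(4\Lambda_1)$. The resulting function is convex and Lipschitz on $\mathbb S^m$, and it agrees with $-\log\det$ on a neighbourhood of $\mathcal B_N$.

The proof of Lemma 4.1 shows that the minimizers corresponding to $Y=0$ and $Y=\delta Y_j$ lie in $\mathcal B_N$. So the modification does not change the values

$$\min_{M\succ0}\{N(M)+\langle Y,M\rangle-\log\det M\}=m+m\log(\phi(Y)/m).$$

Thus Lemma 2.2 evaluates $\Phi_N$ on $\mathcal B_N$.

It also provides a starting point. In coordinates where $M_*=I$, the objective for $Y=0$ exceeds its minimum on $\mathcal B_N$ by at least $\frac15\|M-I\|_F^2$. By convexity, any $\frac1{100}$-minimizer lies in $\mathcal B_N$. Iterating the contraction $\Phi_N$ with rounding then approximates $M(N)$ at a geometric rate.

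By (4), we can evaluate $h_K$, and hence $\ell$, $h_{D_0}$ and $h_D$. The procedure above gives $S$, $S_1$, $S_2$ and $S_3$ in turn. By Lemma 4.2(i), these matrices and their inverses have norms polynomial in $m$ and $\Lambda$, and so do the required bounds $\Lambda_1$. The matrix $\Psi$ is obtained from $S$ by linear algebra. For $L=T\widetilde K$, (4) gives $d(\cdot,L)$, and (10) provides a residual for $L^-$. This gives $f_L$, and hence $c$.

We have nested a bounded number of polynomial-time procedures, so the total time is polynomial. □

Nesting Lemma 6.1 to depth $m$ would not give polynomial time. We avoid this by storing each ellipsoid as fixed rational data.

**Theorem 6.1** *Let $K\in\mathscr K$ be given by a distance oracle and a bound $K\subset\Lambda B$, with $\Lambda\ge2$. For $\eta\in(0,1)$, a deterministic algorithm computes $s(K)$ within $\eta$ in time polynomial in $m$, $\log\Lambda$ and $\log(1/\eta)$.*

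*Proof* By Theorem 5.2 and (13), there is a power $\Theta$ of $m$ such that $\mathscr C$ is $\Theta$-Lipschitz and

$$L\cap(E_L+\zeta B)\subset\mathscr C(L)+\Theta\zeta B \tag{19}$$

for all $\zeta\ge0$ and every non-singleton $L\in\mathscr K$, with cutting ellipsoid $E_L$. We may assume that $\eta$ is a power of $1/2$. Put $\xi=\eta/(24m^2\Theta^m)$ and $L_0=K$.

At stage $k$, compute $\ell(L_k)$ accurately enough to certify one of the inequalities $\ell(L_k)\le\eta/m$ and $\ell(L_k)\ge\eta/(2m)$. In the first case, stop and return $\operatorname{mid}L_k$, computed within $\eta/2$. In the second, use Lemma 6.1 to find a rational vector $\hat c$ and a rational matrix $\hat A$ with $d_H(\hat c+\hat AB,E_{L_k})\le\xi$. Their entries can be rounded to $O(\log(m\Lambda/\xi))$ bits. Set

$$G_{k+1}=\hat c+\hat AB+2\xi B,\qquad L_{k+1}=L_k\cap G_{k+1}.$$

Then $E_{L_k}+\xi B\subset G_{k+1}\subset E_{L_k}+3\xi B$.

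*Correctness.* By (19), $d_H(L_{k+1},\mathscr C(L_k))\le3\Theta\xi$. By induction,

$$d_H(L_k,\mathscr C^k(K))\le3k\Theta^k\xi\le\frac\eta{8m}\qquad(k\le m).$$

If stage $m$ is reached, then $\ell(L_m)\le\eta/(4m)$, so the algorithm stops there. Since $s(K)\in\mathscr C^k(K)$, at the stopping stage we have

$$\|\operatorname{mid}L_k-s(K)\|\le\frac{\eta}{2\sqrt m}+\frac\eta{8m}<\frac\eta2 .$$

*Running time.* There is $p\in L_k$ with $p+\xi B\subset G_{k+1}$. Given $x$, let $y$ be its projection onto $L_k$, and let $\mu=d(y,G_{k+1})$. Then $y+\frac\mu{\mu+\xi}(p-y)\in L_{k+1}$. Therefore

$$d(x,L_{k+1})\le(1+2\Lambda/\xi)\big(d(x,L_k)+d(x,G_{k+1})\big).$$

By induction, $d(\cdot,K)+\sum_{j\le k}d(\cdot,G_j)$ is a residual for $L_k$, with error bound constant $(1+2\Lambda/\xi)^k$. The logarithm of this constant is polynomial. So (4) gives a distance oracle for $L_k$ directly from the oracle for $K$ and the stored data. Each of the at most $m+1$ stages therefore obeys the same polynomial time bound. □

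## 7 Lipschitz Indexations and Solution Rules

Let $\mathscr I$ be given by (5), with the selector $s$ of Sect. 5.

**Theorem 7.1** *There is an absolute constant $C$ such that the following statements hold for every $m\ge2$.*

*(i) For $U\in CC(\mathbb R^m)$, the function $\mathscr I_U$ has range $U$ and satisfies $\|\mathscr I_U(t)-t\|\le2d(t,U)$.*

*(ii) For $U,U'\in CC(\mathbb R^m)$ and $t,t'\in\mathbb R^m$,*

$$\|\mathscr I_U(t)-\mathscr I_{U'}(t')\|\le m^C\big(d_H(U,U')+\|t-t'\|\big).$$

*Moreover, (2) holds.*

*(iii) Given a distance oracle for $U\in CC(\mathbb R^m)$ and a rational $t$, a deterministic algorithm computes $\mathscr I_U(t)$ within $\eta\in(0,1)$. Its running time is polynomial in $m$, the encoding length of $t$, $\log(2+d(0,U))$ and $\log(1/\eta)$.*

*(iv) If $\mathscr M:\mathbb R^k\rightrightarrows\mathbb R^m$ has closed convex values and a semialgebraic graph, then $(y,t)\mapsto\mathscr I_{\mathscr M(y)}(t)$ is semialgebraic on $\operatorname{dom}\mathscr M\times\mathbb R^m$.*

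*Proof* Statement (i) follows from (5).

(ii) We have $K(t',U')=K(t,U'+t-t')+t'-t$. So Lemma 3.1(ii) gives

$$d_H(K(t,U),K(t',U'))\le10\,d_H(U,U')+11\|t-t'\|,$$

and Theorem 5.2 applies. The first inequality in (2) holds for any two functions with ranges $U$ and $U'$.

(iii) By Lemma 3.1(i), the function $d(x,U)+[\|x-t\|-2d(t,U)]_+$ is a residual for $K(t,U)$, with error bound constant $4$. Apply (4) and Theorem 6.1.

(iv) The matrix $M_*$ is the maximizer of the determinant on $\{M\succeq0:N(M)\le m\}$, and $M(N)$ is the unique fixed point of $\Phi_N$ in $\mathcal B_N$. These conditions and all other steps of a cut are first-order formulas over the real field, in terms of membership in the set being cut. There are at most $m$ cuts. The Tarski–Seidenberg theorem gives the conclusion. □

The same map can be used on the side of the solutions. Let $Y$ be a metric space. A multifunction $\mathscr M:Y\rightrightarrows\mathbb R^m$ has the *Aubin property* with constant $\kappa$ at a point $(\bar y,\bar x)$ of its graph if there is a neighbourhood $W$ of $\bar x$ such that

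$$\mathscr M(y)\cap W\subset\mathscr M(y')+\kappa\,d(y,y')B\quad\text{for all }y,y'\text{ near }\bar y.$$

**Corollary 7.1** *Suppose that $\mathscr M$ has closed convex values and the Aubin property with constant $\kappa$ at $(\bar y,\bar x)$. Then $x(y):=\mathscr I_{\mathscr M(y)}(\bar x)$ is a selection of $\mathscr M$ near $\bar y$. There it is $m^C\kappa$-Lipschitz and satisfies $\|x(y)-\bar x\|\le2\kappa\,d(y,\bar y)$. For rational $\bar x$, it is computable from a distance oracle for $\mathscr M(y)$ as in Theorem 7.1(iii).*

*Proof* For $y$ near $\bar y$ we have $d(\bar x,\mathscr M(y))\le\kappa\,d(y,\bar y)$, so $K(\bar x,\mathscr M(y))\subset W$. Apply Lemma 3.1(ii) with $\varepsilon=\kappa\,d(y,y')$, and then Theorems 5.2 and 7.1. □

The last consequence uses the Lipschitz stability of approximate solution sets, which is due to Attouch and Wets [2].

**Corollary 7.2** *Let $X\in\mathscr K$ and $\nu\in(0,1)$. There is a rule assigning to each convex function $f:\mathbb R^m\to\mathbb R$ a point $x(f)\in X$ such that $f(x(f))\le\min_Xf+\nu$ and*

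$$\|x(f)-x(f')\|\le m^C\,\frac{\operatorname{diam}X}{\nu}\,\max_X|f-f'|\quad\text{for all convex }f,f'.$$

*Suppose that $\nu$ is rational, that $X\subset\Lambda B$ is given by a distance oracle, and that $f$ is $\Lambda$-Lipschitz and given by an oracle. Then $x(f)$ is computable within $\eta$ in time polynomial in $m$, $\log\Lambda$, $\log(1/\eta)$ and the encoding length of $\nu$.*

*Proof* Put $X_f=\{x\in X:f(x)\le\min_Xf+\nu\}$ and $x(f)=s(X_f)$. Moving a point $x\in X$ towards a minimizer shows that

$$d(x,X_f)\le\frac{\operatorname{diam}X}\nu\,\big[f(x)-\min_Xf-\nu\big]_+ .$$

Hence $d_H(X_f,X_{f'})\le2\nu^{-1}\operatorname{diam}X\,\max_X|f-f'|$. The same inequality shows that $d(\cdot,X)+[f-\min_Xf-\nu]_+$ is a residual for $X_f$, with error bound constant $1+2\Lambda(1+\Lambda)/\nu$. Apply Theorems 5.2 and 6.1. □

*Remark 7.1* (i) For a finite system with rational coefficients, $U$ may be taken to be the convex hull of the coefficient vectors, as in [5, Sect. 5]. Theorem 7.1(iii) then gives an ordinary polynomial-time algorithm. The point it approximates does not change when constraints are reordered or repeated.

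(ii) By John's theorem, any norm on $\mathbb R^m$ is within a factor $\sqrt m$ of a Euclidean norm. After the corresponding fixed change of coordinates, (2) therefore holds for any norm, including those used in [5], with $C$ increased by $1/2$.

(iii) We do not know the smallest exponent compatible with deterministic polynomial time. In particular, we do not know whether the order $\sqrt m$ of the Steiner point can be attained.
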